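# Learning Smoothed Quantum Circuits of Any Depth with Value Injection Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Kun and Reyzin asked how many value injection queries it takes to learn a quantum circuit. We show that polynomially many suffice, with high probability, for any circuit of unitary three-qubit gates once each gate is independently and randomly perturbed by an inverse polynomial amount. The depth is arbitrary and the wiring is unknown. The learner only injects classical bits into individual wires and reads the measured output. It recovers the wiring and predicts the response to every experiment. Without the perturbation, exponentially many queries can be necessary. Our upper bound concerns queries, not running time.

## 1. Introduction

A value injection query (VIQ) overrides some wires of a hidden circuit and returns its output. Angluin et al. (2009b) introduced these queries, and Angluin et al. (2009a) used them to learn Boolean probabilistic circuits of constant fan-in and logarithmic depth. Both rely on *test paths*, which carry the value of one wire to the output. Kun and Reyzin (2015) defined a quantum version of the model, showed that test paths fail there, and asked for its query complexity. Their motivation was to understand whether quantum systems are generically learnable.

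We prove that they are, in the sense of smoothed analysis (Spielman and Teng, 2004). There are two difficulties. First, the learner has no quantum equipment. It must create superpositions, and measure them, with the very gates it is trying to learn. Second, it cannot afford to learn one layer with the help of the next, since errors could then grow exponentially with the depth.

In place of a test path, we leave the *entire future* of a wire free. That future is an unknown and possibly very deep circuit, but it is an isometry, so it measures the wire with rank-one effects. We show that this fact calibrates the measurement, with an error independent of the depth. The only information passed from later gates to earlier ones is a discrete choice of complex conjugation.

Earlier algorithms for related circuit classes use trusted quantum measurements and no internal access. Huang et al. (2024) learn constant-depth circuits in polynomial time. Fefferman et al. (2024) and Arunachalam et al. (2026) do so for random brickwork circuits of logarithmic depth. At arbitrary depth, Zhao et al. (2024) learn a circuit's unitary on average over inputs with few queries, and show that a guarantee for all input states needs exponentially many. We know of no earlier polynomial bound for deep quantum circuits with measured VIQs, even for Haar-random gates with known wiring.

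Several of our ingredients have precedents. Calibration up to an unknown linear map is the starting point of gate set tomography (Nielsen et al., 2021), and Stark (2014) removes this freedom using projective measurements. The conjugation ambiguity is familiar from self-testing (McKague and Mosca, 2011). One step is a robust form of the fact that two-party marginals determine a generic three-party pure state (Linden et al., 2002; Diósi, 2004). Gong et al. (2026) apply smoothed analysis to Hamiltonian learning.

### Model

A circuit $C$ has $n$ qubits and $k$ gates, each an $8\times 8$ unitary acting on three qubits. Its *wires* are the $n$ circuit inputs and the $3k$ gate outputs. Each wire either enters one gate or is *terminal*, meaning that it supplies one of the $n$ output bits. The destinations of the wires form the *wiring*. A wire from one gate to another is *internal*. The learner knows the names of the gates and of their outputs, but not their order or the wiring.

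An *experiment* $e$ assigns a bit to every circuit input and to any subset of the other wires. The remaining wires are *free*. Injecting $b$ into a wire discards its qubit and substitutes $|b\rangle$. A VIQ runs an experiment once and measures the terminal wires in the computational basis. We write $P_C(e)$ for the distribution of the response. Two circuits are *$\varepsilon$-behaviorally equivalent* if these distributions are within $\varepsilon$ in $\ell_1$ for every $e$.

Wires may be injected individually, as in the classical model and in Lemma 2 of Kun and Reyzin (2015). Their formal query fixes the three outputs of a gate together. Our proof does not cover learners confined to such queries.

A *$\Phi$-smoothed circuit* has an arbitrary fixed wiring and independent random gates, each with density at most $\Phi$ with respect to Haar measure. Haar-random gates have $\Phi=1$. The *$\sigma$-perturbation* of a circuit replaces each gate by a uniformly random unitary within operator distance $\sigma\le1$. It has $\Phi=O(\sigma^{-64})$.

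**Theorem 1** *There are an absolute constant $c$ and a learner with the following property. Given $n,k,\Phi$, parameters $0<\varepsilon,\delta\le 1/2$, and VIQ access to the individual wires of a $\Phi$-smoothed circuit $C$, it makes at most*
$$(k\Phi/\delta)^c\,\varepsilon^{-2}\log(n/\varepsilon)$$
*queries. With probability at least $1-\delta$ over the gates and responses, it outputs a circuit that has the wiring of $C$ and is $\varepsilon$-behaviorally equivalent to $C$.*

| gates | measured VIQs |
|---|---|
| Haar-random | at most $\mathrm{poly}(k)\log n$ |
| $\sigma$-perturbed | at most $\mathrm{poly}(k/\sigma)\log n$ |
| $\sigma$-perturbed, $0\le\sigma\le 1/(16k)$ | at least $\Omega(\min\{2^{k/2},1/(k\sigma)\})$, for $n=3k/2$ |

Table 1: Bounds from Theorem 1 and Proposition 10, for $\varepsilon=1/4$ and $\delta=1/3$.

## 2. Results

We first show that a short list of experiments determines any circuit satisfying certain regularity conditions. We then show that smoothed circuits satisfy them, and give the learner and the lower bound.

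### 2.1. Meters, tests and regular circuits

In describing an experiment, we inject $0$ into every wire that is not mentioned.

Let $W$ be an *antichain*, a set of wires with no directed path from one to another. Let $D(W)$ be the set of gates reachable from $W$. A *meter* consists of $W$, a set $A\subseteq W$ of *live* wires, and a setting $a\in\{0,1\}^{W\setminus A}$. To apply it, inject $a$ and leave all outputs of gates in $D(W)$ free. The map from the live wires to the terminals is then an isometry. So a state $\rho$ on $A$ gives response $y$ with probability $\operatorname{tr}E_y\rho$, where the effects $E_y\succeq0$ sum to $I$ and have *rank at most one*.

We use two kinds of meters.

- The *basic meter* of a nonterminal wire $w$ has $A=W=\{w\}$.
- Let $w_1,w_2$ be internal outputs of one gate, entering $H_1,H_2$, where $H_1$ is not a proper descendant of $H_2$. We allow $H_1=H_2$. The *pair meters* take $W$ to be the inputs of $H_1$ together with $w_2$, which is an antichain by acyclicity. They use every nonempty $A\subseteq\{w_1,w_2\}$ and every setting.

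The *tests* of $C$ are the following $O(k+\log n)$ experiments. They depend only on its wiring.

- **(T1)** Number the wires in binary. For each position $i$, inject into every wire the $i$th bit of its number.
- **(T2)** Inject $0$ or $1$ into a nonterminal wire, and apply its basic meter.
- **(T3)** Inject $x\in\{0,1\}^3$ into the inputs of a gate $G$, and leave its terminal outputs free. Apply either no meter, or one of the meters above whose live wires are outputs of $G$. The live wires are left free.
- **(T4)** Proceed as in (T3), with a basic meter or no meter, but leave one internal input $w$ of $G$ free. Inject $z\in\{0,1\}^3$ into the inputs of the gate that produces $w$.

In (T3) and (T4), the response reveals both the value $t$ of the terminal outputs of $G$ and the outcome $y$ of the meter.

Write $\psi_x=G|x\rangle$. Let $\psi_{x,t}$ be its component with terminal value $t$, an unnormalized vector on the internal outputs. Write a one-qubit effect as $(\lambda,v)$ if it has probability $\lambda+v\cdot r$ on the state with Bloch vector $r$. Rank at most one means $\|v\|=\lambda$. For a two-qubit effect, put $\omega(E)=\min_iE_{ii}/\operatorname{tr}E$. Quotients involving a zero effect are read as $0$. Let $\mathcal K$ be the nine-dimensional space of Hermitian two-qubit matrices whose two partial traces vanish.

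For $0<\gamma\le1/2$, call $C$ *$\gamma$-regular* if every gate satisfies (R1)–(R5) and the meters satisfy (R6) and (R7).

- **(R1)** On each output, the Bloch vectors $r_x$ of the marginals of the $\psi_x$ satisfy $\det\sum_xr_xr_x^T\ge\gamma$.
- **(R2)** The partial transpose of each two-qubit marginal of $\psi_{000}$ has determinant at least $\gamma$ in absolute value.
- **(R3)** Each one-qubit marginal of each $\psi_x$ has determinant at least $\gamma$. Also $\|K_2\psi_x-L_3\psi_x\|\ge\gamma\|K\|$ for all Hermitian $2\times2$ matrices $K,L$ with $\operatorname{tr}K=0$. The subscripts name the output acted on.
- **(R4)** For all $x\ne x'$, all $t$ and every internal output $u$, the partial trace $B$ of $\psi_{x,t}\psi_{x',t}^\dagger$ onto $u$ satisfies $\|B^\dagger-\zeta B\|\ge\gamma$ for all $\zeta\in\mathbb C$.
- **(R5)** Let $g_{00},g_{01},g_{10},g_{11}$ be the entries in a row of $G$ obtained by fixing one input bit. Then $\chi=g_{00}g_{11}\overline{g_{01}g_{10}}$ has $|\operatorname{Im}\chi|\ge\gamma$. In particular, every entry of $G$ has modulus at least $\gamma$.
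- **(R6)** Every basic meter has $\sum_y|v_y^TSv_y|/\lambda_y\ge\gamma\|S\|$ for all real symmetric $3\times3$ matrices $S$.
- **(R7)** For every pair $w_1,w_2$ as above, the effects $E_{a,y}$ of the meters with both wires live satisfy
$$\sum_{a,y}\omega(E_{a,y})\,|\operatorname{tr}E_{a,y}\Delta|\ge\gamma\|\Delta\|\qquad(\Delta\in\mathcal K).$$

Taking $S=uu^T$ in (R6) gives, for every basic meter,
$$\sum_y|v_y\cdot u|\ge\gamma\|u\|,\qquad\text{and hence}\qquad\sum_y|\operatorname{tr}E_y\Delta|=\Omega(\gamma)\|\Delta\|, \tag{1}$$
for $u\in\mathbb R^3$ and Hermitian $2\times 2$ matrices $\Delta$. The second bound follows from the first because its left side is also at least $|\operatorname{tr}\Delta|$.

Two operations change no response distribution. A *phase shift* on an internal wire multiplies $\operatorname{diag}(1,e^{i\phi})$ into the gate that produces it, and the inverse into the gate it enters. A *conjugation* replaces all gates in a connected component of the circuit by their complex conjugates.

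We regard a gate as a map from its incoming wires to its outgoing wires, so the order in which its inputs are listed is immaterial. Let $G[t,p]$ be the block of $G$ in which its terminal outputs have value $t$, and those of its inputs that are circuit inputs have value $p$. If all six wires are internal, this block is all of $G$.

**Theorem 2** *There is an absolute constant $c_0$ such that the following holds. Let $C$ be $\gamma$-regular, and let $C'$ be any circuit with the same wire names. Suppose $\|P_C(e)-P_{C'}(e)\|_1\le\eta\le\gamma^{c_0}$ for every test $e$ of $C$. Then:*

1. *$C'$ has the wiring of $C$.*
2. *After phase shifts and conjugations of $C'$, each block $G'[t,p]$ is within $\eta\gamma^{-c_0}$ of a phase multiple of $G[t,p]$.*
3. *The circuits are $k\eta\gamma^{-c_0}$-behaviorally equivalent.*

The next two subsections prove this theorem. Primes denote objects of $C'$. We write $X\approx Y$ if $\|X-Y\|\le\eta\gamma^{-O(1)}$, with an absolute exponent. Taking $c_0$ large makes all such errors smaller than any fixed power of $\gamma$ that we need.

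### 2.2. Rank-one measurements calibrate themselves

**Lemma 3** *The circuits $C$ and $C'$ have the same wiring.*

**Proof** The responses to (T1) are deterministic and spell out the name of each terminal. So the terminals agree.

Take the gates of $C$ in reverse order, and suppose that all gates after $H$ have the same inputs in both circuits. Let $w$ enter $H$ in $C$. By (1), its two tests (T2) differ by at least $2\gamma$ in $C$, so they also differ in $C'$. Hence in $C'$ the wire $w$ enters a gate with a free output, which must be $H$ or one of the later gates. The later gates are excluded by induction. So all three inputs of $H$ agree. ∎

In particular, the meters of $C$ also have effects of rank at most one in $C'$.

**Lemma 4** *After phase shifts of $C'$, each internal wire $w$ has an* orientation *$\tau_w$, either the identity or transposition, with the following properties.*

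*(a) Each of our meters whose only live wire is $w$ satisfies $\sum_y\|E'_y-\tau_w(E_y)\|\approx0$.*

*(b) If subnormalized states $\rho,\rho'$ satisfy $\sum_y|\operatorname{tr}E_y\rho-\operatorname{tr}E'_y\rho'|\approx0$ for the basic meter of $w$, then $\rho'\approx\tau_w(\rho)$.*

**Proof** Let $r_x,r'_x$ be the Bloch vectors that the gate producing $w$ prepares in the two circuits. For any meter as in (a), the tests (T3) give
$$\sum_y|\lambda_y+v_y\cdot r_x-\lambda'_y-v'_y\cdot r'_x|\le\eta .$$
Unitarity gives $\sum_xr_x=\sum_xr'_x=0$. Averaging over $x$ therefore shows that $\sum_y|\lambda_y-\lambda'_y|\le\eta$.

By (R1), the $i$th standard basis vector of $\mathbb R^3$ is $\sum_xc_{ix}r_x$ for coefficients $c_{ix}=O(1/\gamma)$. Let $T$ be the matrix whose $i$th column is $\sum_xc_{ix}r'_x$. It does not depend on the meter, and
$$\sum_y\|v_y-T^Tv'_y\|\approx0. \tag{2}$$

Now use the basic meter. For a unit vector $u$, we have $\sum_y|v'_y\cdot Tu|\le\|Tu\|$, so (1) and (2) give $\|Tu\|\ge\gamma/2$. Thus $\|T^{-1}\|\le2/\gamma$ and $\sum_y\|v'_y-T^{-T}v_y\|\approx0$. The rank condition says that $\|v_y\|=\lambda_y$ and $\|v'_y\|=\lambda'_y$. Hence
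$$\sum_y\Big|\,\|T^{-T}v_y\|-\|v_y\|\,\Big|\approx0 .$$
Multiply the $y$th term by $(\|T^{-T}v_y\|+\|v_y\|)/\lambda_y=O(1/\gamma)$. The result is the sum in (R6) for $S=T^{-1}T^{-T}-I$. So $S\approx0$, and $T\approx R$ for an orthogonal matrix $R$.

Let $\hat z$ be the Bloch vector of $|0\rangle$. The test (T2) gives $\sum_y|v_y\cdot(\hat z-R^T\hat z)|\approx0$, so $R^T\hat z\approx\hat z$ by (1). We may therefore take $R$ to fix $\hat z$ exactly. It is then a rotation about $\hat z$, possibly composed with the reflection induced by transposition.

A phase shift on $w$ removes the rotation. It does not change the one-qubit states or effects considered on any other wire. Now (2) gives (a), and (b) follows from (a) and (1). ∎

Conjugating all of $C'$ reverses every orientation and preserves the hypotheses. We use this freely to make a given orientation the identity.

**Lemma 5** *Suppose two internal outputs of a gate $G$ both have the identity orientation. For all $x,t$, the marginals $\rho,\rho'$ of $\psi_{x,t},\psi'_{x,t}$ on these outputs satisfy $\rho'\approx\rho$.*

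**Proof** Let $E=E_{a,y}$ and $E'=E'_{a,y}$ be effects with both wires live. Let $d_{a,y}$ be the largest difference between their entries at positions $(i,j)$, where $i,j\in\{0,1\}^2$ differ in at most one bit. These are also entries of effects of pair meters with one live wire. So $\sum_{a,y}d_{a,y}\approx0$ by Lemma 4(a).

We claim that $\omega(E)\|E'-E\|=O(d_{a,y})$. This is immediate if $d_{a,y}>\operatorname{tr}E$, since both traces are then $O(d_{a,y})$. Otherwise, all entries of both matrices are $O(\operatorname{tr}E)$. Let $i,j$ differ in both bits, and let $l$ be adjacent to each. The rank condition gives $E_{ij}E_{ll}=E_{il}E_{lj}$, and likewise for $E'$. Thus
$$E_{ll}(E'_{ij}-E_{ij})=E'_{il}E'_{lj}-E_{il}E_{lj}+E'_{ij}(E_{ll}-E'_{ll})=O(d_{a,y}\operatorname{tr}E),$$
which proves the claim.

The claim and the tests (T3) give $\sum_{a,y}\omega(E_{a,y})|\operatorname{tr}E_{a,y}(\rho-\rho')|\approx0$. By (T3) and Lemma 4(b), both partial traces of $\rho-\rho'$ are $\approx0$. So $\rho-\rho'\approx\Delta$ for some $\Delta\in\mathcal K$, and (R7) gives $\Delta\approx0$. ∎

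### 2.3. The tests determine every gate

We need an elementary fact. Let $\Psi,\Psi'$ be matrices of the same shape and norm at most one, and suppose $\Psi$ has a left inverse $\Psi^+$ of norm $\gamma^{-O(1)}$. Then
$$\Psi'\Psi'^\dagger\approx\Psi\Psi^\dagger\quad\Longrightarrow\quad\Psi'\approx\Psi U\ \text{ for a unitary }U. \tag{3}$$
Indeed, the square matrix $R=\Psi^+\Psi'$ satisfies $RR^\dagger\approx I$ and $\Psi'R^\dagger\approx\Psi$, so we can take the unitary nearest to $R$.

**Lemma 6** *All internal wires at a gate $G$ have the same orientation. If this is the identity, or if there are no such wires, each $G'[t,p]$ is $\approx$ a phase multiple of $G[t,p]$.*

**Proof** We use reverse induction on the gates. From later gates we use *only* the assertion about orientations, so errors do not accumulate.

*The outputs have a common orientation.* Let $w_1,w_2$ be internal outputs of $G$. If some gate is reachable from both, then $\tau_{w_1}=\tau_{w_2}$ by induction along the two paths.

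Otherwise their futures are disjoint. In both circuits, the effects of the pair meter with setting zero are then the tensor products of the effects of the two basic meters. Let $\rho,\rho'$ be the marginals of $\psi_{000},\psi'_{000}$ on $w_1,w_2$. Using (T3), Lemma 4(a), and (1) on each tensor factor, we get
$$\rho'\approx(\tau_{w_1}\otimes\tau_{w_2})(\rho).$$
The left side is a two-qubit marginal of a pure three-qubit state, so its determinant is zero. By (R2), the orientations must agree. Assume from now on that they are the identity.

*The columns agree up to phases.* Let $q$ be the number of internal outputs of $G$. We claim that there are phases $\theta_{x,t}$ with
$$\psi'_{x,t}\approx e^{i\theta_{x,t}}\psi_{x,t}. \tag{4}$$
For $q\le2$ we have $\psi'_{x,t}\psi'^\dagger_{x,t}\approx\psi_{x,t}\psi_{x,t}^\dagger$. This follows directly from (T3) if $q=0$, from Lemma 4(b) if $q=1$, and from Lemma 5 if $q=2$. Then (3) and (R5) give (4).

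For $q=3$, write $\psi=\psi_x$. Apply Lemma 5 to outputs $1,3$ and to outputs $1,2$, each time viewing $\psi$ as a $4\times2$ matrix. By (3) and (R3), there are one-qubit unitaries $U,V$ with
$$\psi'\approx U_2\psi\approx V_3\psi .$$
Multiplying by $U_2^\dagger V_3^\dagger$ gives $U_2^\dagger\psi\approx V_3^\dagger\psi$. Hence $K_2\psi\approx L_3\psi$ for the Hermitian parts $K,L$ of $U,V$. Subtract $(\operatorname{tr}K/2)I$ from both and apply (R3). This shows that $K$ is $\approx$ a scalar. The same argument applies to the anti-Hermitian parts divided by $i$. So $U$ is $\approx$ a scalar, which proves (4).

*The inputs have the same orientation.* Let $w$ be an internal input of $G$. Let $x,x'$ agree off $w$ and have values $0,1$ at $w$. Fix $t$ and, if $q\ge1$, an internal output $u$.

Define a linear map $\Lambda$ on operators on $w$ as follows. Set the other inputs as in $x$, apply $G$, select terminal value $t$, and trace onto $u$. If $q=0$, the result is a scalar. Put $B=\Lambda(|0\rangle\langle1|)$.

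Let $\rho_z$ be the eight states prepared on $w$ in (T4). The tests and Lemma 4(b) give $\Lambda'(\rho'_z)\approx\Lambda(\rho_z)$ and $\rho'_z\approx\tau_w(\rho_z)$. By (R1), the matrix $|0\rangle\langle1|$ is a combination of the $\rho_z$ with coefficients $O(1/\gamma)$. Therefore
$$B'\approx B\ \text{ if $\tau_w$ is the identity},\qquad B'\approx B^\dagger\ \text{ otherwise}. \tag{5}$$
On the other hand, (4) gives
$$B'\approx e^{i(\theta_{x,t}-\theta_{x',t})}B. \tag{6}$$
If $q\ge1$, then (R4) rules out transposition.

If $q=0$, suppose that two internal inputs have different orientations. Vary these two inputs in (R5), and write
$$\chi=(g_{00}\overline{g_{10}})(g_{11}\overline{g_{01}})=(g_{00}\overline{g_{01}})(g_{11}\overline{g_{10}}).$$
By (5), one factorization gives $\chi'\approx\chi$ and the other gives $\chi'\approx\overline\chi$. This contradicts (R5). So the inputs have a common orientation, which we may take to be the identity. For $q=0$, conjugating $C'$ preserves (4), with new phases.

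*The phases agree within a block.* By (R4) or (R5), $\|B\|\ge\gamma^2$. So (5) and (6) give $e^{i\theta_{x,t}}\approx e^{i\theta_{x',t}}$ whenever $x,x'$ differ at one internal input. Any two columns of $G[t,p]$ are joined by at most three such steps. ∎

**Proof of Theorem 2** Part 1 is Lemma 3. By Lemma 6, the orientation is constant on each connected component. Conjugating the components where it is transposition gives part 2.

For part 3, fix any experiment. Circuit inputs are classical, and terminal qubits are either measured or discarded. So we may replace each gate by the channel
$$\rho\mapsto\sum_tG[t,p]\,\rho\,G[t,p]^\dagger\otimes|t\rangle\langle t|$$
on its internal inputs. The phases in part 2 cancel here. Corresponding channels of $C$ and $C'$ are thus within $\eta\gamma^{-O(1)}$ in diamond norm. Injections are also channels, so replacing the gates one at a time proves part 3. ∎

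### 2.4. Smoothed circuits are regular

We use an anticoncentration inequality of Arunachalam et al. (2026, Theorem 1.2), which sharpens one of Fefferman et al. (2024). Let $g$ be a nonzero function on $U(m)$ given by a polynomial of degree at most $d$ in the entries and their conjugates. For Haar-random $U$ and $0<s<1$,
$$\Pr\big[\,|g(U)|\le s\|g\|_\infty\big]\le64m^2s^{1/(24\pi d)}.$$
Consequently, a nonzero polynomial function of bounded degree in one or two smoothed gates satisfies
$$\Pr\big[\,|g|\le s\|g\|_\infty\big]=O(\Phi s^\kappa) \tag{7}$$
for a constant $\kappa>0$. For two gates, hold the second at a maximizer, and expose the gates in turn with threshold $\sqrt s$. We also use the fact that a product of nonzero polynomial functions on unitary groups is nonzero, since these groups are connected analytic manifolds.

Conditions (R6) and (R7) involve arbitrarily many gates. We will use the randomness of only the one or two gates that the live wires enter. Call these gates $U$, and fix all others arbitrarily.

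If $U$ is a single gate $H$, let $N_y\in\mathbb C^8$ be the rows of the isometry from its outputs to the terminals. Then $\sum_yN_y^\dagger N_y=I$. Each effect is $m^\dagger m$, where the row $m$ consists of the entries of $N_yH$ selected by the injected inputs.

If $U=(H_1,H_2)$ with $H_1\ne H_2$, evaluate $D(W)$ in the following order: $H_1$, the other gates not reachable from $w_2$, then $H_2$, then its descendants. The second stage is an isometry $R$ from the outputs of $H_1$ to the two other inputs of $H_2$ and a remaining register. Call the last stage $M$, and set
$$N_y[h,p,o]=\langle y|M\big(|o\rangle\otimes R_p|h\rangle\big),\qquad R_p=(\langle p|\otimes I)R .$$
Here $h,o\in\{0,1\}^3$ and $p\in\{0,1\}^2$. Then $E_{a,y}=m^\dagger m$, where
$$m(i,j)=\sum_{h,p,o}N_y[h,p,o]\;H_1[h,(a,i)]\;H_2[o,(p,j)]. \tag{8}$$
Since $M$ is an isometry, $\sum_yN_y[h,p,\cdot]^\dagger N_y[h,p,\cdot]=\|R_p|h\rangle\|^2I$.

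In either case, let $\mu$ be the probability measure giving $N_y/\|N_y\|$ mass proportional to $\|N_y\|^2$. The normalizing constant is $8$ or $64$. Call a probability measure on unit tensors *balanced* if $\int N[h,p,\cdot]^\dagger N[h,p,\cdot]\,d\mu$ is a multiple of $I$ for all $h,p$. In the one-gate case the indices $h,p$ are absent.

Our measure $\mu$ is balanced. For every balanced measure, there are $h,p$ such that the slices $N[h,p,\cdot]$ of its support span $\mathbb C^8$. The balanced measures form a weakly compact set that does not depend on $n$ or $k$. This is what makes the next bound independent of depth.

**Lemma 7** *Let $f_a(N,U)\in\mathbb R^d$ be a fixed finite family of polynomial maps in the real and imaginary parts of $N,U$. Suppose that for each balanced $\mu$ there is a $U$ for which the vectors $f_a(N,U)$, with $N$ in the support of $\mu$, span $\mathbb R^d$. Then for each balanced $\mu$, except with probability $O(\Phi s^\kappa)$ over smoothed $U$,*
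$$\sum_a\int|f_a(N,U)\cdot u|\,d\mu\ge s\|u\|\qquad\text{for all }u\in\mathbb R^d .$$
*The constants depend only on the family.*

**Proof** Let $\Sigma_\mu(U)=\sum_a\int f_af_a^T\,d\mu$. Its determinant is a polynomial in $U$ of bounded degree, with coefficients continuous in $\mu$. By hypothesis its supremum is positive for each balanced $\mu$. By compactness, that supremum is bounded below by a positive constant.

Apply (7) to the determinant. Since the $f_a$ are bounded, the least eigenvalue of $\Sigma_\mu$ is $\Omega(\det\Sigma_\mu)$. For the same reason, the displayed sum is $\Omega(u^T\Sigma_\mu u)$ for unit $u$. ∎

To check the spanning hypothesis, we replace a unitary and its adjoint by more convenient singular matrices.

**Lemma 8** *Let $g(X,Y)$ be a complex polynomial in two square matrices, homogeneous in each. If $g(U,U^\dagger)=0$ for all unitaries $U$, then $g(X,Y)=0$ whenever $XY=YX=0$.*

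**Proof** The entire function $K\mapsto g(e^{iK},e^{-iK})$ vanishes on Hermitian matrices, and hence everywhere. So $g(H,H^{-1})=0$ for all invertible $H$.

Decompose the domain of $X$ as $A_1\oplus A_2\oplus A_3$, with $A_3=\operatorname{im}Y$ and $A_2\oplus A_3=\ker X$. Decompose its codomain as $B_1\oplus B_2\oplus B_3$, with $B_1=\operatorname{im}X$ and $B_1\oplus B_2=\ker Y$. Let $H_s$ act as $sX$ on $A_1$, as a fixed isomorphism from $A_2$ to $B_2$, and as $(sY|_{B_3})^{-1}$ on $A_3$. Then $(H_s/s,H_s^{-1}/s)\to(X,Y)$ as $s\to\infty$. Homogeneity and continuity finish the proof. ∎

**Proposition 9** *A $\Phi$-smoothed circuit is $\gamma$-regular except with probability $O(k\Phi\gamma^\kappa)$, for an absolute constant $\kappa>0$.*

**Proof** There are $O(k)$ conditions, so it suffices to bound the failure probability of each by $O(\Phi\gamma^\kappa)$.

*Conditions (R1)–(R5).* Each follows from lower bounds on polynomials in one gate, drawn from a fixed finite list. For the second part of (R3), use the Gram determinant of the real-linear map $(K,L)\mapsto K_2\psi_x-L_3\psi_x$. For (R4), use the Gram determinant of $B,B^\dagger$. By (7), we need only show that each polynomial is nonzero.

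- For (R1), let two inputs control a rotation of the remaining qubit into the three Pauli bases.
- For (R2), let $\psi_{000}$ contain a Bell pair on the two outputs.
- For (R3), take $\psi_x\propto|000\rangle+|011\rangle+|101\rangle$. Its marginals are invertible. The equation $K_2\psi_x=L_3\psi_x$ forces $K=L^T$ to commute with $|0\rangle\langle1|$. A traceless Hermitian matrix that does so is zero.
- For (R4), choose two basis vectors as columns so that $B=|0\rangle\langle1|$.
- For (R5), note that any unit vector can be a row.

*Condition (R6).* Apply Lemma 7 with $f=vv^T$, where $(\lambda,v)$ is the effect determined by $N$ and $H$. This suffices because $\lambda\le1$ for unit $N$, and each term of (R6) scales as $\|N_y\|^2$.

To check spanning, choose independent $N_1,\dots,N_6$ in the support. Choose rows $m_l\in\mathbb C^2$ such that the matrices $vv^T$ of the effects $m_l^\dagger m_l$ span the symmetric matrices. Let $V_0$ be the $8\times2$ matrix with $N_lV_0=m_l$ and columns in the span of the $N_l^\dagger$. Let $J$ be an isometry onto the two-dimensional orthogonal complement of that span. For small $s>0$,
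$$V=sV_0+J(I-s^2V_0^\dagger V_0)^{1/2}$$
is an isometry with $N_lV=sm_l$. Use it as the two relevant columns of $H$.

*Condition (R7).* Let $\pi$ be the orthogonal projection onto $\mathcal K$, extended complex-linearly. Write $E_a$ for the effect determined by $N$, $U$ and $a$. Apply Lemma 7 with
$$f_a=\Big(\prod_i(E_a)_{ii}\Big)\pi(E_a).$$
This suffices because the product is $O(\omega(E_a))$ for unit $N$, and each term of (R7) scales as $\|N_y\|^2$.

Each diagonal entry is the squared modulus of a nonzero linear or bilinear form in the gates. It is therefore not identically zero on unitaries. So it is enough to find nine pairs $(a,N)$ for which the determinant of the vectors $\pi(E_a)$ is not identically zero. By Lemma 8, applied to one gate at a time, we may check this after replacing each pair $(H,H^\dagger)$ by a pair $(X,Y)$ with $XY=YX=0$.

*Case 1: $H_1=H_2$.* Here $a\in\{0,1\}$. Choose independent $N_1,\dots,N_6$ in the support. There are matrices $J$ of size $8\times2$ and $J'$ of size $3\times8$ such that $J'J=0$ and the products $(J'N_l^\dagger)(N_lJ)$ are the six $3\times2$ matrix units. To see this, split $\mathbb C^8$ into the span of the $N_l^\dagger$ and its orthogonal complement, and take
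$$J=\begin{pmatrix}J_0\\ I_2\end{pmatrix},\qquad J'=\begin{pmatrix}J'_0&-J'_0J_0\end{pmatrix}.$$
The free blocks $J_0,J'_0$ can give $N_lJ$ and $J'N_l^\dagger$ any values.

Let $\alpha_0=(I_2\ \,0)$ and $\alpha_1=(0\ \,I_2)$. Define $\beta_0,\beta_1:\mathbb C^3\to\mathbb C^4$ by
$$\beta_0(p,q,r)=(p,q,r,-p),\qquad\beta_1(p,q,r)=(q,r,-p,-q).$$
Then $\alpha_0\beta_0+\alpha_1\beta_1=0$. So $X=J(\alpha_0\ \,\alpha_1)$ and $Y=\binom{\beta_0}{\beta_1}J'$ satisfy $XY=YX=0$. They give $E_a=\beta_a(J'N_l^\dagger)(N_lJ)\alpha_a$.

Suppose a complex matrix $\Delta$ with vanishing partial traces has $\operatorname{tr}E_a\Delta=0$ for all $a,l$. Then $\alpha_a\Delta\beta_a=0$ for both $a$. Both $\beta_a$ have as image the hyperplane $z_{00}+z_{11}=0$, so $\Delta$ vanishes on that hyperplane. Thus $\Delta=u\,(1,0,0,1)$ for a column $u$. The entries of its partial trace are the entries of $u$, so $\Delta=0$. Hence the $\pi(E_a)$ span the complexification of $\mathcal K$.

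*Case 2: $H_1\ne H_2$.* Number the four settings $0,\dots,3$. Choose $N_1,N_2,N_3$ in the support with independent slices at some $(h,p)$. For orthonormal pairs $\phi_0,\phi_1\in\mathbb C^8$ and $\xi_0,\xi_1\in\mathbb C^4$, let $A_b$ be the $3\times8$ matrix with rows
$$\sum_{h,p}\phi_b[h]\,\xi_b[p]\,N_l[h,p,\cdot]\qquad(l=1,2,3).$$
Each $\det A_bA_b^\dagger$ is a nonzero polynomial on $U(8)\times U(4)$. So we can choose the pairs to give both $A_0$ and $A_1$ rank three.

Choose a basis of the traceless $2\times2$ matrices consisting of nilpotents $Z_l=\beta_l\alpha_l$, for $l=1,2,3$. Here $\beta_l$ is a column and $\alpha_l$ a row, so $\alpha_l\beta_l=0$. Put $\alpha_0=0$ and $\beta_0=0$.

Choose an $8\times2$ matrix $J$ such that $A_0J$ has rows $\alpha_1,\alpha_2,\alpha_3$ and $(A_1^\dagger\ \,J)$ has rank five. This is possible because the five-dimensional space $\ker A_0$ contains two vectors independent modulo $\operatorname{im}A_1^\dagger$. We add large multiples of them to the columns of any solution of the first requirement. By the rank condition, there is a $2\times8$ matrix $J'$ such that $J'J=0$ and $J'A_1^\dagger$ has columns $\beta_1,\beta_2,\beta_3$. Set
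$$X_1[h,(a,i)]=\phi_0[h]\,\alpha_a[i],\qquad Y_1[(a,i),h]=\beta_a[i]\,\overline{\phi_1[h]},$$
$$X_2[o,(p,j)]=\xi_0[p]\,J[o,j],\qquad Y_2[(p,j),o]=\overline{\xi_1[p]}\,J'[j,o].$$
The products $X_1Y_1$, $Y_1X_1$, $X_2Y_2$ and $Y_2X_2$ vanish because, respectively, $\sum_a\alpha_a\beta_a=0$, $\phi_0\perp\phi_1$, $\xi_0\perp\xi_1$ and $J'J=0$.

Substituting into (8) and its conjugate, the pair $(a,N_l)$ gives $E_a=Z_a\otimes Z_l$ for $a,l\in\{1,2,3\}$. These nine matrices form a basis of the complexification of $\mathcal K$. ∎

### 2.5. Learning smoothed circuits with VIQs

**Proof of Theorem 1** By Proposition 9, we can choose $\gamma=(\delta/(k\Phi))^{O(1)}$ so that $C$ is $\gamma$-regular with probability at least $1-\delta/2$. Assume that it is.

*Estimating a response distribution.* A distribution $P_C(e)$ may have $2^n$ outcomes, but it belongs to a small class. Enumerate the gate positions and orders, and round each gate to accuracy $\beta/(2k)$. This gives a net of $\exp(O(k\log(nk/\beta)))$ circuits, one of which is $\beta$-behaviorally equivalent to $C$.

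Given $m$ distributions, one of which is within $\beta$ of the truth in $\ell_1$, the minimum distance estimator finds one within $4\beta$. It uses $O(\beta^{-2}\log(m/\delta'))$ samples and fails with probability at most $\delta'$ (Yatracos, 1985; Devroye and Lugosi, 2001). So we can estimate any $P_C(e)$ to accuracy $\beta$ with $O(k\beta^{-2}\log(nk/(\beta\delta')))$ queries.

*Learning the wiring.* Find the terminals with (T1), using one query per test. Then maintain a set $\mathcal S$ of gates, closed under descendants, whose inputs are known. Initially it is empty.

Choose $H\notin\mathcal S$ all of whose outputs are terminal or enter $\mathcal S$. The last gate outside $\mathcal S$ is one such gate. Leave free the outputs of $H$ and of its descendants. For each wire $w$ whose destination is still unknown, compare the experiments that inject $0$ and $1$ into $w$.

If $w$ enters $H$, these are its tests (T2), and they differ by at least $2\gamma$. Otherwise $w$ enters a gate whose outputs are all injected, and the distributions are equal. Estimates of accuracy $\gamma/4$ distinguish the two cases. Add $H$ to $\mathcal S$ and repeat. This stage uses $O(k^2)$ estimates.

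*Learning the gates.* The tests of $C$ are now known. Put $\eta=\varepsilon\gamma^{c_0}/k$, and estimate the $O(k)$ tests (T2)–(T4) to accuracy $\eta/4$. Search the $\eta/4$-net for a circuit within $\eta/2$ of the recorded distribution on every test. One exists, and Theorem 2 shows that any such circuit is a correct output.

Taking $\delta'=\Theta(\delta/k^2)$ makes all estimates succeed with probability at least $1-\delta/2$. The total number of queries is
$$O\big(k^4\gamma^{-O(1)}\varepsilon^{-2}\log(nk/(\varepsilon\delta))\big),$$
which is within the stated bound. ∎

Theorem 2 assumes no regularity of $C'$. Exchanging the roles of the circuits shows that a regular hypothesis can be verified, by running its own tests, against any target with the same wire names. Verification does not require the target to be smoothed.

### 2.6. The perturbation is necessary

**Proposition 10** *Let $m\ge1$, $k=2m+2$, $n=3m+3$ and $0\le\sigma\le1/(16k)$. Suppose a learner achieves $1/4$-behavioral equivalence with probability $2/3$ on the $\sigma$-perturbation of every circuit with these parameters. Then it makes $\Omega(\min\{2^m,1/(k\sigma)\})$ queries.*

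**Proof** For $s\in\{0,1\}^m$, define $C_s$ on a control qubit, two padding qubits, and qubits $A_i,B_i,F_i$ for $i\le m$. Its first and last gates apply a Hadamard to the control and the identity to the padding. Between them are two gates for each $i$. The first applies a Hadamard to $B_i$ and then the phase $(-1)^{z(x_i\oplus s_i)b_i}$, where $z,x_i,b_i$ are the values of the control, $A_i$ and $B_i$. The second is a Toffoli gate from the control and $B_i$ onto $F_i$.

Fix an experiment $e$. Let $P_*(e)$ be its response distribution when the control is dephased just after the first gate. This does not depend on $s$, since the phases then have no effect. The difference $P_{C_s}(e)-P_*(e)$ comes from interference between the two values of the control. It vanishes if the control is injected anywhere after the first gate.

Otherwise, let $I$ be the set of $i$ for which $0$ is injected into $B_i$ between its two gates. After its Hadamard, $B_i$ acts only as a control until it is measured or discarded. So we may treat $b_i$ as a uniformly random bit. If a $1$ enters any Toffoli gate on $B_i$, then $F_i$ records the control and destroys the interference.

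Each $i\notin I$ therefore contributes a factor of at most $1/2$. For $i\in I$, the bit $b_i$ is discarded and the phase averages to $\mathbf 1[x_i=s_i]$. Hence
$$\|P_{C_s}(e)-P_*(e)\|_1\le2^{|I|-m}\,\mathbf 1[x_I=s_I].$$
The right side has mean $2^{-m}$ over uniform $s$. Perturbing the gates moves each response distribution by at most $2k\sigma\le1/8$. Couple the responses one query at a time. After $\ell$ adaptive queries, the transcript is, on average, within total variation distance $\ell(2^{-m-1}+k\sigma)$ of the transcript under $P_*$, which is independent of $s$.

Finally, take $x=s$, $I=\{1,\dots,m\}$ and control input $0$. The control output is $0$ in $C_s$ and uniform in every other $C_{s'}$. These circuits are thus at behavioral distance at least $1$, so a successful hypothesis identifies $s$. We conclude that $2/3\le2^{-m}+\ell(2^{-m-1}+k\sigma)$. ∎

Our learner searches an exponentially large net, and we have not optimized the exponent in Theorem 1. The proof also depends on unitarity, through the rank-one effects. Its running time, its extension to noisy gates, and its restriction to whole-gate injections remain open.
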